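\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ex}{E_{\xi}}
\newcommand{\ipw}{\hat{\mu}_{IPW}}

\begin{document}

\title{\bf A Short Consistency Proof for Inverse Probability Weighting with Error-Prone Auxiliary Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighting a non-probability sample requires auxiliary data on the units that did not participate, and these data may be measured with error. Ang, Clark, Loong and Holmberg fit the participation model by an observed likelihood that allows for such error. Their main theorem states that the resulting Inverse Probability Weighted estimator is consistent and asymptotically unbiased. We obtain both conclusions from one inequality, using Chebyshev's inequality and dominated convergence in place of estimating equation theory. The proof has no Taylor expansion, information matrix or uniform law of large numbers. It does not need an identified parameter, a finite outcome variance, or participation probabilities bounded away from zero. We make the conditions of the theorem explicit, including the choice of root of the score equation, and show by examples that it is false if any of these conditions is omitted.
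\end{abstract}

\section{Introduction}

Units enter a non-probability sample by a mechanism that the analyst does not control, so the sample mean can be far from the population mean. A common remedy is to model the probability of participation and weight each participant by the inverse of its fitted probability; \citet{rao} and \citet{wu} review this literature. The result is known as an Inverse Probability Weighted (IPW) estimator.

\citet{ang} consider the case in which some covariates of the participation model are recorded correctly for participants but with error for everyone else. They integrate the unobserved true covariates out of the likelihood, building on work on nonignorable nonresponse by \citet{riddles} and \citet{morikawa}. Their Theorem 1 says that weights obtained from the observed score equation give a consistent and asymptotically unbiased estimator of the population mean. That theorem is the subject of this paper.

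The usual route to such results treats the score equation and the equation for the mean as one system; see \citet{chen} and, recently, \citet{leedy}. Consistency of the root comes from general theory, which rests on identifiability and a uniform law of large numbers \citep{newey}. The system is then linearised. This yields a variance formula, but it does not by itself give convergence of the expectation, since a remainder that is small in probability can have a large mean. The proof of \citet{ang} is in supplementary material that was not available to us, so our comparison is with this standard route.

We replace these steps by two observations. First, each factor of the observed likelihood is a probability. The square root of a unit's likelihood ratio therefore has an envelope with second moment at most 2, whatever the model, and Chebyshev's inequality shows that a poor fit has probability $O(1/N)$ in a population of size $N$. Second, the IPW estimator is a weighted average, so even a poor fit produces an error of only $o(N)$. The product of these two bounds tends to zero, which leads directly to convergence in mean.

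The covering of the parameter space that we use is due to \citet{wald}, and was extended to unidentified models by \citet{redner}. Square roots of likelihood ratios are a standard tool for proving Hellinger consistency; see \citet{geer}. Treating a small denominator as a separate rare event is a familiar device for ratio estimators. Our contribution is to combine these ideas into a short proof of both conclusions. No result from these papers, or from \citet{ang}, is assumed.

Section \ref{sec:setup} gives the notation and assumptions, and Section \ref{sec:method} the two facts on which the proof rests. The theorem is proved in Section \ref{sec:main}. Section \ref{sec:examples} shows that its conditions cannot be omitted, Section \ref{sec:other} treats two other readings of its statement, and Section \ref{sec:conclusion} concludes.

\section{Basic Setup} \label{sec:setup}

Each unit has an outcome $y$, covariates $(\bx,\bz)$, and an error-prone version $\bx^*$ of $\bx$. The likelihood involves the conditional distribution $f(\bx|\bx^*,\bz)$, so we take the population $\U$ to consist of the first $N$ units in an independent and identically distributed sequence. This conditional distribution need not be continuous. We suppose that $y$ has a finite mean $\mu$. The target is $\mu_y=N^{-1}\sum_{i\in\U}y_i$.

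The non-probability sample $B$ has size $N_B$ and indicators $\delta_i=I(i\in B)$. We observe $(\bx^*,\bz)$ throughout $\U$, and $(y,\bx)$ on $B$. The symbols $P$, $E$ and $\mathrm{Var}$ refer to the selection of $B$ with the population held fixed, while $\Ex$ averages over the population as well. We drop the index $i$ for a generic unit.

The participation model $\pi(\bt)=\pi(\bx,\bz;\bt)$ is continuous in $\bt\in\Theta\subseteq\mathbb{R}^d$, with true value $\bt_0\in\Theta$. The standing assumptions of \citet{ang}, with their labels, take the following form.
\begin{description}
\item[A1, A4] \textit{Ignorability and non-differential error}: Neither $y$ nor $\bx^*$ affects selection once the true covariates are given, so that $\pi_i^B=P(\delta_i=1|\U)=\pi(\bx_i,\bz_i;\bt_0)$.
\item[A2] \textit{Positivity}: The model takes values in $(0,1]$.
\item[A3] \textit{Independence}: Given the population, the $\delta_i$ are pairwise independent.
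\end{description}

A unit contributes to the observed likelihood the factor
\[
L(\bt)=\delta\,\pi(\bt)+(1-\delta)\,q(\bt),\qquad
q(\bt)=\int\{1-\pi(\bx,\bz;\bt)\}f(\bx|\bx^*,\bz)\,\mathrm{d}\bx .
\]
The log-likelihood is $l(\bt)=\sum_{i\in\U}\log L_i(\bt)$, and the observed score is $s(\bt)=\partial l/\partial\bt$. An estimate $\hat{\bt}\in\Theta$ gives
\[
\ipw=\frac{1}{\hat N_B}\sum_{i\in B}\frac{y_i}{\pi_i(\hat{\bt})},\qquad
\hat N_B=\sum_{i\in B}\frac{1}{\pi_i(\hat{\bt})},
\]
with $\ipw=0$ if $B$ is empty.

The statement in \citet{ang} asks for regularity conditions that allow differentiation under the integral sign, without listing them. It does not specify the parameter space, or which root of $s(\bt)=0$ is meant. To settle these points, let $\Theta_0$ be the set of $\bt$ with $\pi(\bt)=\pi(\bt_0)$ almost surely. For $k=1,2,\dots$, let $W_k$ be the set of points of $\Theta$ at distance less than $1/k$ from $\Theta_0$.
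\begin{description}
\item[C1] \textit{Domination}: $\Ex\sup_{\bt\in W_k}\{\delta(1+|y|)/\pi(\bt)\}<\infty$ for some $k$.
\item[C2] \textit{Choice of root}: $l(\hat{\bt})\ge l(\bt_0)$ whenever $l$ attains a maximum on $\Theta$. In particular, $\hat{\bt}$ may be the maximum likelihood estimate.
\item[C3] \textit{Parameter space}: Either $\Theta$ is compact, or $\Theta=\mathbb{R}^d$ and the model is logistic. The latter means that $\pi(\bt)=\sigma(\bt^T\bv)$, where $\sigma(t)=1/(1+e^{-t})$ and no nontrivial linear combination of the regressors $\bv=\bv(\bx,\bz)$ vanishes almost surely.
\end{description}

\begin{remark}
\textbf{C1} follows from the usual condition for differentiating $\Ex\{\delta(1,y)/\pi(\bt)\}$ under the integral sign, namely that the derivative has an integrable bound near each point. Indeed, $\Ex\{\delta(1+|y|)/\pi(\bt)\}=1+\Ex|y|$ on the compact set $\Theta_0$, and the mean value theorem gives an integrable bound on a neighbourhood of it. In the logistic model $\pi(\bt_0)/\pi(\bt)\le\exp(\|\bt-\bt_0\|\|\bv\|)$. Hence \textbf{C1} and \textbf{C3} hold for the model generating the synthetic population of \citet{ang}, in which $\|\bv\|$ has an exponential moment and $y$ has finite variance.
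\end{remark}

\section{Method of Proof} \label{sec:method}

The first fact concerns averages. Let $g$ be a function of one unit's values and its indicator, and write $\bar g=N^{-1}\sum_{i\in\U}g_i$. By \textbf{A3}, $\mathrm{Var}(\bar g)\le N^{-2}\sum_i E(g_i^2)$. The strong law of large numbers, applied to $E(g_i)$ and $E(g_i^2)$, shows that for almost every sequence of populations
\begin{equation}\label{eq:avg}
E(\bar g)\to\Ex g\ \text{ if }\Ex|g|<\infty,\qquad
\mathrm{Var}(\bar g)=O(1/N)\ \text{ if }\Ex g^2<\infty .
\end{equation}
Only countably many functions $g$ will be used, so we fix a sequence of populations for which (\ref{eq:avg}) holds for all of them.

The second fact concerns a unit's likelihood ratio $r(\bt)=L(\bt)/L(\bt_0)$. By \textbf{A1} and \textbf{A4}, $\Ex(\delta|\bx,\bz)=\pi(\bt_0)$ and $\Ex(1-\delta|\bx^*,\bz)=q(\bt_0)$. Thus $L(\bt_0)>0$ almost surely, and any nonnegative functions $\alpha(\bx,\bz)$ and $\beta(\bx^*,\bz)$ satisfy
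\begin{equation}\label{eq:cancel}
\Ex\frac{\delta\alpha+(1-\delta)\beta}{L(\bt_0)}\le\Ex\alpha+\Ex\beta .
\end{equation}
Take $(\alpha,\beta)=(\pi(\bt),q(\bt))$, and then $(\alpha,\beta)=(1,1)$. Since $L(\bt)\le1$, we obtain
\begin{equation}\label{eq:ratio}
\Ex\, r(\bt)\le1,\qquad \Ex\sup_{\bt\in\Theta}r(\bt)\le2 .
\end{equation}
All suprema over $\bt$ are measurable, by continuity.

\section{Consistency and Asymptotic Unbiasedness} \label{sec:main}

We first bound the probability of a poor fit.

\begin{lemma}\label{lem:fit}
Under \textbf{A1} to \textbf{A4}, \textbf{C2} and \textbf{C3}, $P(\hat{\bt}\notin W_k)=O(1/N)$ for every $k$.
\end{lemma}

\begin{proof}
For $V\subseteq\Theta$ put $g_V=\sup_{\bt\in V}\sqrt{r(\bt)}$, and call $V$ \emph{unlikely} if $\Ex g_V<1$. If some $\bt\in V$ has $l(\bt)\ge l(\bt_0)$, then $\prod_i r_i(\bt)\ge1$, and the inequality of arithmetic and geometric means gives $\bar g_V\ge1$. Since $\Ex g_V^2\le2$, (\ref{eq:avg}) and Chebyshev's inequality show that this has probability $O(1/N)$ when $V$ is unlikely.

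It is therefore enough to cover $\Theta\setminus W_k$ by finitely many unlikely sets. For then, except with probability $O(1/N)$, the closed set $\{l\ge l(\bt_0)\}$ lies in the bounded set $W_k$, so $l$ attains a maximum and \textbf{C2} gives $\hat{\bt}\in W_k$.

Using $\Ex r(\bt)\le1$, and then keeping only the event $\delta=1$, we have
\begin{equation}\label{eq:hell}
1-\Ex\sqrt{r(\bt)}\ \ge\ \tfrac12\Ex\bigl\{\sqrt{r(\bt)}-1\bigr\}^2\ \ge\ \tfrac12\Ex\bigl\{\sqrt{\pi(\bt)}-\sqrt{\pi(\bt_0)}\bigr\}^2 .
\end{equation}
The right side is positive for $\bt\notin\Theta_0$. By dominated convergence, every such $\bt$ has an unlikely neighbourhood. If $\Theta$ is compact, finitely many of these cover $\Theta\setminus W_k$. The cover for the logistic model on $\mathbb{R}^d$ is given in Section \ref{sec:logit}.
\end{proof}

We can now prove Theorem 1 of \citet{ang}, in the stronger form of convergence in mean.

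\begin{theorem}\label{thm:main}
Under \textbf{A1} to \textbf{A4} and \textbf{C1} to \textbf{C3}, for almost every sequence of populations,
\[
E|\ipw-\mu_y|\to0\quad\text{as }N\to\infty .
\]
In particular, $E(\ipw)-\mu_y\to0$ and $|\ipw-\mu_y|\overset{p}{\to}0$.
\end{theorem}

\begin{proof}
Define
\[
\psi(\bt)=\frac{\delta(y-\mu)}{\pi(\bt)},\qquad
h_k=\psi(\bt_0)\,I\{|\psi(\bt_0)|\le k\},\qquad
D_k=\sup_{\bt\in W_k}|\psi(\bt)-h_k| .
\]
Almost surely, $\psi$ equals $\psi(\bt_0)$ on a countable dense subset of $\Theta_0$ and is uniformly continuous on $W_1$, so $D_k\to0$. By \textbf{C1} and dominated convergence, $\Ex D_k\to0$ and $\Ex h_k\to\Ex\psi(\bt_0)=0$ as $k\to\infty$.

Fix a large $k$, put $\rho=\Ex\delta>0$, and let $F$ be the event that $\hat{\bt}\notin W_k$ or $N_B<\rho N/2$. Lemma \ref{lem:fit}, together with (\ref{eq:avg}) for $g=\delta$, gives $P(F)=O(1/N)$. Outside $F$ we have $\hat N_B\ge N_B\ge\rho N/2$ and $\ipw-\mu=\sum_i\psi_i(\hat{\bt})/\hat N_B$. On $F$ we use only $|\ipw|\le M=\max_{i\in\U}|y_i|$. Hence
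\begin{equation}\label{eq:key}
|\ipw-\mu|\ \le\ (|\mu|+M)\,I(F)+\frac2\rho\bigl(|\bar h_k|+\bar D_k\bigr).
\end{equation}
For every integer $T$ we have $M\le T+\sum_i|y_i|I(|y_i|>T)$, so (\ref{eq:avg}) gives $M=o(N)$. The first term in (\ref{eq:key}) therefore has expectation $o(1)$. Applying (\ref{eq:avg}) to the bounded function $h_k$ and the integrable function $D_k$,
\[
\limsup_{N\to\infty}E|\ipw-\mu|\le\frac2\rho\bigl(|\Ex h_k|+\Ex D_k\bigr).
\]
Let $k\to\infty$, and note that $\mu_y\to\mu$.
\end{proof}

\begin{remark}
Derivatives are needed only to describe $\hat{\bt}$ as a root. If $l$ is differentiable and $\Theta_0$ is interior to $\Theta$, Lemma \ref{lem:fit} shows that the maximum likelihood estimate exists and solves $s(\bt)=0$, except with probability $O(1/N)$. For a locally identified model that does not satisfy \textbf{C3}, one can take $\Theta$ to be a small closed ball about $\bt_0$. This gives the classical local conclusion that a suitable sequence of roots exists.
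\end{remark}

\subsection{The cover for the unrestricted logistic model} \label{sec:logit}

Here $\Theta_0=\{\bt_0\}$. The right side of (\ref{eq:hell}) is continuous, positive away from $\bt_0$, and nondecreasing along rays from $\bt_0$. It is therefore at least some $c>0$ outside $W_k$. Write $\omega_V(\bv)=\sup_{\bt\in V}\sigma(\bt^T\bv)-\inf_{\bt\in V}\sigma(\bt^T\bv)$. If $V$ contains a point $\bt\notin W_k$, then (\ref{eq:cancel}) gives $\Ex\{g_V^2-r(\bt)\}\le2\Ex\omega_V$, and so
\[
\Ex g_V\le\Ex\sqrt{r(\bt)}+\Ex\sqrt{g_V^2-r(\bt)}\le1-c+(2\Ex\omega_V)^{1/2}.
\]
It remains to show that, for every finite measure $\nu$ on $\mathbb{R}^d$ and every $\eta>0$, finitely many sets $V$ with $\int\omega_V\,\mathrm{d}\nu<\eta$ cover $\mathbb{R}^d$. We then take $\nu$ to be the law of $\bv$ and $\eta=c^2/2$.

We use induction on $d$, treating the mass on a hyperplane separately as in Glivenko--Cantelli arguments for convex sets \citep{elker}. The case $d=0$ is trivial. Embed $\mathbb{R}^d$ in the closed unit ball by $\bt\mapsto\bt/(1+\|\bt\|)$. Each interior point has a suitable neighbourhood by bounded convergence. As $\bt$ approaches a boundary point $\ba$, $\sigma(\bt^T\bv)$ converges for every $\bv$ outside the hyperplane $\ba^\perp$. So $\ba$ has a neighbourhood for which the integral off $\ba^\perp$ is below $\eta/2$. For $\bv\in\ba^\perp$, only the projection of $\bt$ on $\ba^\perp$ matters. The induction hypothesis thus splits this neighbourhood into finitely many sets for which the integral over $\ba^\perp$ is also below $\eta/2$. Compactness of the ball completes the proof. \qed

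\section{Counterexamples} \label{sec:examples}

Read as a claim about every root in every smooth model, the theorem is false. Each example below satisfies \textbf{A1} to \textbf{A4}, allows $q$ to be differentiated under the integral sign, and satisfies two of \textbf{C1} to \textbf{C3}. In each, $\Theta=\mathbb{R}$ and there is no $\bz$. Selection is by Poisson sampling unless stated otherwise.

\begin{example}[Omitting \textbf{C1}]
Let $y=x^*=x$, where $x$ exceeds $t\ge1$ with probability $t^{-5/2}$. Let $\pi(\theta)=\sigma(\theta x)$ and $\theta_0=0$. For large even $N$, put $b=\lceil N^{0.65}\rceil$. Let $N_B$ take each of the values $N/2\pm b$ with probability $N/(8b^2)$, and the value $N/2$ otherwise. Draw $B$ as a simple random sample of that size. Since $N_B$ has mean $N/2$ and variance $N/4$, the $\delta_i$ are pairwise independent with mean $1/2$. The score $s(\theta)=\sum_i\{\delta_i-\sigma(\theta x_i)\}x_i$ is decreasing, and its unique root maximises $l$.

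Given $N_B=N/2-b$, $s(0)$ has mean at most $-b$ and variance $O(N)=o(b^2)$. Also $|s'|\le\sum_ix_i^2/4=O(N)$. So for some $c>0$, with conditional probability tending to $1/2$, we have $\hat\theta\le-cN^{-0.35}$ and the unit with the largest value $M$ is in $B$. By the Borel--Cantelli lemma, $M\ge N^{0.39}$ eventually. That unit then has weight at least $e^{|\hat\theta|M}$, whereas the units with $x_i<M/2$ have a smaller total weight, at most $2Ne^{|\hat\theta|M/2}$. Thus $\ipw\ge M/4$ on an event whose probability is of order $N^{-0.3}$. As $\ipw\ge0$, it follows that $E(\ipw)\to\infty$ along even $N$.
\end{example}

\begin{example}[Omitting \textbf{C2}]
Measurement error can create spurious roots even in a logistic model. Let $x=-1$ with probability $0.1$ and $x=10$ otherwise. Let $x^*$ be independent of $x$, and take $y=I(x=-1)$, $\pi(\theta)=\sigma(\theta x)$ and $\theta_0=0$. Then
\[
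\frac{2s(\theta)}{N}\overset{p}{\to}-0.1\,\sigma(\theta)+9\,\sigma(-10\theta)+\frac{\sigma'(\theta)-90\,\sigma'(10\theta)}{\sigma(\theta)+9\,\sigma(-10\theta)} .
\]
The limit is about $0.19$ at $\theta=1$ and $-0.048$ at $\theta=3$. With probability tending to one, $s$ therefore has a root in $(1,3)$. At this root a unit with $y=1$ has more than three times the weight of a unit with $y=0$. Hence $\ipw\ge1/4-o_p(1)$, while $\mu_y\to0.1$.
\end{example}

\begin{example}[Omitting \textbf{C3}]
Let $y=x^*=x$ be uniform on $(0,1)$, with $\pi(\theta)=\frac12+\frac14\sin(\theta x)$ and $\theta_0=1$. The $x_i$ are almost surely linearly independent over the rationals. By Kronecker's approximation theorem, the vector $(\sin\theta x_i)_{i\in\U}$ comes arbitrarily close to every point of $[-1,1]^N$ for arbitrarily large $\theta$. So $l$ has local maxima arbitrarily close to its supremum $N\log(3/4)$. One of them satisfies $l(\hat\theta)\ge l(\theta_0)$ and gives every participant a weight within $1/N$ of $4/3$. Then $\ipw$ has the same limit as the unweighted mean of $B$. This limit exceeds $\mu=1/2$, because $\pi(\theta_0)$ increases with $x$.
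\end{example}

\section{Other Readings of the Theorem} \label{sec:other}

\textit{Arbitrary roots.} In estimating equation theory one usually assumes that the expected score has no spurious zero, and then allows any root. The same proof applies. Suppose that $\Theta$ is compact and $s=\sum_iS_i$, where $S$ is continuous in $\bt$ and $\Ex\sup_{\bt}\|S(\bt)\|^2<\infty$. Suppose also that $m(\bt)=\Ex S(\bt)\ne0$ for $\bt\notin\Theta_0$. For a small neighbourhood $V$ of such a $\bt$, the function
\[
g=1-\inf_{\bt'\in V}m(\bt)^TS(\bt')
\]
has $\Ex g<1$, and a root in $V$ forces $\bar g\ge1$. Using $g$ in place of $g_V$ shows that the probability of a root outside $W_k$ is $O(1/N)$. Theorem \ref{thm:main} then holds without \textbf{C2} for every choice of root, with the expectation restricted to samples for which a root exists. Under the same hypotheses, this also covers the form of the score in \citet{ang} that holds fixed the conditional distribution of $\bx$ among participants.

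\textit{Averaging over populations.} Under the conditions of Theorem \ref{thm:main} we also have $\Ex|\ipw-\mu_y|\to0$. Only the contribution of $F$ needs a new bound. This event lies in a finite union of events $\{|G|\ge cN\}$, where $c>0$, $G=\sum_j(g_j-\Ex g)$, and $g$ is either $\delta$ or $g_V$ for an unlikely $V$. In both cases $\Ex g^2\le2$ and $\delta(g-\Ex g)^2\le\delta/\pi(\bt_0)$.

Let $G_i$ be $G$ without its $i$th term. Given $y_i$, the terms of $G_i$ are centred and uncorrelated, so $\Ex(G_i^2|y_i)\le2N$. With $t=|y|I(|y|>T)$, it follows that
\[
\Ex(\delta_it_iG^2)\le2\Ex(t_iG_i^2)+2\Ex(t_i\delta_i/\pi_i^B)\le(4N+2)\Ex t .
\]
Since $|\ipw-\mu|\le|\mu|+T+\sum_i\delta_it_i$ and $I(|G|\ge cN)\le G^2/(cN)^2$,
\[
\Ex\bigl\{|\ipw-\mu|\,I(|G|\ge cN)\bigr\}\le\frac{2(|\mu|+T)+(4N+2)\Ex t}{c^2N}.
\]
This tends to zero on letting $N\to\infty$ and then $T\to\infty$.

\section{Concluding Remarks} \label{sec:conclusion}

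Consistency and asymptotic unbiasedness of the IPW estimator both follow from inequality (\ref{eq:key}). Measurement error enters the argument only through (\ref{eq:cancel}), so no assumption is needed on how well $\bx^*$ predicts $\bx$.

The proof keeps the superpopulation and $\bt_0$ fixed as $N$ grows, and it gives no rate of convergence or variance formula. Like the theorem of \citet{ang}, it concerns the observed score, in which $f(\bx|\bx^*,\bz)$ is treated as known. Their kernel estimate of that score raises separate questions of smoothing and identification, which we have not addressed.

\begin{thebibliography}{99}

\bibitem[Ang et al.(2026)]{ang}
Ang, L., R. Clark, B. Loong, and A. Holmberg. 2026. ``Inference for Non-Probability Samples Using Error-Prone Auxiliary Information.'' arXiv preprint, November 2026.

\bibitem[Chen et al.(2020)]{chen}
Chen, Y., P. Li, and C. Wu. 2020. ``Doubly Robust Inference with Nonprobability Survey Samples.'' \textit{Journal of the American Statistical Association} 115: 2011--2021.

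\bibitem[Elker et al.(1979)]{elker}
Elker, J., D. Pollard, and W. Stute. 1979. ``Glivenko--Cantelli Theorems for Classes of Convex Sets.'' \textit{Advances in Applied Probability} 11: 820--833.

\bibitem[Leedy and Kim(2026)]{leedy}
Leedy, C., and J. K. Kim. 2026. ``Data Integration Using Propensity Score Weighting under Missing at Random.'' arXiv:2611.03353.

\bibitem[Morikawa et al.(2017)]{morikawa}
Morikawa, K., J. K. Kim, and Y. Kano. 2017. ``Semiparametric Maximum Likelihood Estimation with Data Missing Not at Random.'' \textit{Canadian Journal of Statistics} 45: 393--409.

\bibitem[Newey and McFadden(1994)]{newey}
Newey, W. K., and D. McFadden. 1994. ``Large Sample Estimation and Hypothesis Testing.'' In \textit{Handbook of Econometrics}, vol.~4, 2111--2245. Elsevier.

\bibitem[Rao(2021)]{rao}
Rao, J. N. K. 2021. ``On Making Valid Inferences by Integrating Data from Surveys and Other Sources.'' \textit{Sankhy\=a B} 83: 242--272.

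\bibitem[Redner(1981)]{redner}
Redner, R. 1981. ``Note on the Consistency of the Maximum Likelihood Estimate for Nonidentifiable Distributions.'' \textit{Annals of Statistics} 9: 225--228.

\bibitem[Riddles et al.(2016)]{riddles}
Riddles, M. K., J. K. Kim, and J. Im. 2016. ``A Propensity-Score-Adjustment Method for Nonignorable Nonresponse.'' \textit{Journal of Survey Statistics and Methodology} 4: 215--245.

\bibitem[van de Geer(1993)]{geer}
van de Geer, S. 1993. ``Hellinger-Consistency of Certain Nonparametric Maximum Likelihood Estimators.'' \textit{Annals of Statistics} 21: 14--44.

\bibitem[Wald(1949)]{wald}
Wald, A. 1949. ``Note on the Consistency of the Maximum Likelihood Estimate.'' \textit{Annals of Mathematical Statistics} 20: 595--601.

\bibitem[Wu(2022)]{wu}
Wu, C. 2022. ``Statistical Inference with Non-Probability Survey Samples.'' \textit{Survey Methodology} 48: 283--311.

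\end{thebibliography}

\end{document}
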